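# Max consensus is order-optimal for estimating the size of large time-varying undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The size of a network can be estimated by running max consensus on random data. We ask whether any other protocol does better on undirected networks that change over time, are connected in every round, and flood in at most $D$ rounds. Let messages have $B$ bits, let $T$ rounds be available, with $40\le D\le T$, and let the size lie in a known interval $[n,2n]$. We prove that, for $n$ large enough in terms of $B$ and $T$, the minimax relative mean square error is $\Theta(D/(BT))$. Anonymous max consensus attains this rate. The lower bound allows identifiers, knowledge of the current neighbors, shared randomness and unlimited memory, and the graphs are fixed in advance. If $D\ge40\lceil\log_2T\rceil^2$, it suffices that $n$ be quasi-polynomial in $BT$. It follows that exact counting with polylogarithmic messages needs $2^{\Omega(\sqrt{\log n})}$ rounds in the worst case, even when a maximum can be computed in $O(\log n)$ rounds.

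**Index Terms**—size estimation, consensus algorithms, time-varying networks, quantized communication, lower bounds

## I. INTRODUCTION

Many distributed estimators need the number $S$ of participating sensors. Varagnolo, Pillonetto and Schenato [1], [2] infer it from the outcome of consensus on $M$ random values per sensor. With max consensus, which is related to probabilistic counting [3], the relative mean square error is about $1/M$. The authors of [1] ask for the best strategy of this kind. They leave for future work the effect of quantization, the tradeoff between speed and accuracy, and changes of topology.

Max consensus tolerates both quantization [4] and changing graphs [5], [6]. Its drawback is that accuracy $\varepsilon$ costs order $\varepsilon^{-2}$ samples. Lower bounds for classes of mergeable summaries, such as [7], do not show that this cost is necessary in a network, where sensors can also interact, elect leaders and pass partial sums.

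For *directed* networks, Kuhn and Oshman [8] prove that $\Omega(\min\{S,\varepsilon^{-2}\}/B)$ rounds are necessary. This is the result closest to ours. It uses senders that cannot tell who hears them. Known lower bounds for undirected networks use other obstacles: crashes [9], an unknown flooding time [10], [11], or anonymity without randomness, which costs $\Omega(\log S)$ rounds at constant flooding time [12]. Exact counting with short messages is possible in time polynomial in $S$ [5], [13]. To our knowledge, nothing has excluded an exact count in time polynomial in $D$ and $\log S$ when links are reliable and undirected, sensors have identifiers, and the flooding time $D$ is known.

We exclude this, and we determine the best accuracy up to a constant factor. On large enough time-varying undirected networks, no protocol improves on the worst-case rate of max consensus. The main tool is a recursive undirected network that sends information to the outside and, for a long time, cannot detect that it is doing so.

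Sec. II states the problem and gives two examples. Sec. III contains the main result, Sec. IV the construction behind it, and Sec. V its consequences. Sec. VI concludes, and the Appendix contains the proofs.

## II. SIZE ESTIMATION WITH LIMITED TIME AND BANDWIDTH

### A. Problem formulation

A *network* consists of a set $\mathcal N\subseteq\{1,\dots,2n\}$ of labeled sensors, with $S=|\mathcal N|\ge n$, and of undirected edge sets $\mathcal E_1,\mathcal E_2,\dots$, one per round. Node $u$ *reaches* $v$ in $d$ rounds if, from any starting round, one can travel from $u$ to $v$ in $d$ rounds by crossing at most one current edge per round. The *flooding time* is at most $D$ if every node reaches every other in $D$ rounds. Let $\mathbb G(n,D)$ be the class of networks that are connected in every round and have flooding time at most $D$.

In each round a sensor learns the labels of its current neighbors, sends each of them a possibly different $B$-bit string, and receives their strings. Its *history* consists of all the labels and strings it has seen, round by round. A *protocol* specifies the messages as arbitrary functions of the sensor's label, its history and a random seed shared by all sensors. The protocol may depend on $n,D,B,T$. The network does not depend on the seed.

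After $T$ rounds sensor $i$ outputs $\widehat S_i$. The performance index is

$$J(n,D,B,T):=\inf_{\text{protocols}}\ \sup_{\mathbb G(n,D)}\ \max_{i}\ \mathbb E\Big[\big(\widehat S_i/S-1\big)^2\Big].\tag{1}$$

Logarithms are natural unless a base is shown, and distances between laws are in total variation.

### B. Motivating example 1: Bernoulli + maximum

The following is the scheme of [1] with binary data, as in [4]. Let $T\ge D$ and $M:=B\lfloor T/D\rfloor$. Each sensor draws $M$ independent bits, each equal to $0$ with probability $e^{-1/n}$. The network computes the coordinatewise maximum, handling $B$ coordinates every $D$ rounds.

Each maximum is $0$ with probability $e^{-S/n}\in[e^{-2},e^{-1}]$. Let $\widehat\theta$ be the observed fraction of zeros, projected on this interval, and let $\widehat S:=-n\log\widehat\theta$. The logarithm is $e^2$-Lipschitz on the interval, so

$$J(n,D,B,T)\le\frac{e^4}{4M}\le28\,\frac{D}{BT}.\tag{2}$$

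This scheme uses only anonymous broadcasts and private coins.

### C. Motivating example 2: leader + sum

On a static graph the sensors can elect a leader, grow a breadth-first tree and add up the sizes of its subtrees. This gives $S$ exactly in $O(D)$ rounds with $B=O(\log n)$.

If the graph changes, the leader can start from the value $1$ and all other sensors from $0$. Average consensus then converges geometrically to $1/S$, with a time constant polynomial in $S$ [14].

### D. Discussion on the motivating examples

The first example runs at the speed of flooding, but its error decreases slowly. The second is far more accurate, because over an undirected link a sensor can hand over a partial count and know that it was taken exactly once. One may hope to combine the two advantages.

A lower bound must defeat such handovers. Mobile nodes create a little uncertainty: when a leaf moves away from a star, it does not know which other leaves have left at the same time. The center, however, knows at once, and can tell the leaves that depart one round later. We shall stretch this single round of uncertainty to $r^k$ rounds by a recursion of depth $k$, at a cost of only $O(k^2)$ in flooding time.

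## III. GENERAL CASE: ARBITRARY PROTOCOLS

**Proposition 1.** There are absolute constants $c,C>0$ with the following property. Let $k,n,D,B,T$ be positive integers such that

$$40k^2\le D\le T,\qquad \log n\ge C\big(k^2T^{1/k}+k\log B\big).\tag{3}$$

For every protocol there is a network in $\mathbb G(n,D)$, containing the labels $1,\dots,n$, on which

$$\mathbb P\left[\,|\widehat S_1-S|\ge c\,S\sqrt{\frac{D}{BT}}\,\right]\ge\frac14.\tag{4}$$

Consequently

$$\frac{c^2}{4}\,\frac{D}{BT}\le J(n,D,B,T)\le28\,\frac{D}{BT}.\tag{5}$$

The choice $k=1$ covers all $40\le D\le T$ once $n$ is large enough. The choice $k=\lceil\log_2T\rceil$ requires $D\ge40\lceil\log_2T\rceil^2$ and lowers the threshold on $n$ to $\exp(O(\log T\,\log(BT)))$.

Under (3), the $1/M$ law of [1] is therefore a limit for every protocol, with $M$ equal to the number $BT/D$ of bits that can be flooded in successive batches.

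## IV. CONSTRUCTION OF THE HARD NETWORKS

Fix integers $k,N\ge1$ and $r\ge2$, and let $K:=r^k$. We describe rounds $1,\dots,K$. From round $K+1$ on, the graph is complete.

### A. Couriers and connectors

A *courier* is a node that, in each round, is attached to at most one other node, which is not a courier. A *leaf* is a courier that never moves.

A *line* from $u$ to $v$ consists of $K$ couriers. The $t$-th is attached to $u$ up to round $t$ and to $v$ afterwards.

A *connector* from $u$ to $v$ consists of a static path $u,w_1,\dots,w_K,v$ and, for each $s$, a line from $u$ to $w_s$ and a line from $w_s$ to $v$. It adds at most $3K^2$ nodes and has two properties.

- **(C1)** For a fixed seed, what $u$ receives from the connector up to round $K$ is determined by what $u$ has previously sent into it. Indeed, information from $v$ can return only along the path, which has $K+1$ edges.
- **(C2)** Node $u$ reaches each $w_s$ in 2 rounds, each $w_s$ reaches $v$ in 2 rounds, and $u$ reaches $v$ in 3 rounds.

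### B. Modules

A *module* of level $j\in\{0,\dots,k\}$ is a random subnetwork on a fixed set of nodes, one of which is its *root*. Its *windows* are the consecutive intervals of length $r^j$ that partition $\{1,\dots,K\}$. A *slot* is a pair formed by a window and a *port*, 1 or 2.

A *routing* assigns to each slot one of the values *off*, *void*, or a *destination*, which is a non-courier node outside the module. A slot that is not off *releases* one courier in each round of its window. From that round on, the courier is attached to the destination, or is isolated if the slot is void. Void slots serve only in the analysis.

**Level 0.** The module is a root with $2K$ couriers attached, one for each slot. The courier of a slot with window $\{t\}$ is released in round $t$, unless the slot is off.

**Frames and groups.** A *frame* is a node $\rho$ permanently linked to two *hubs* $\alpha,\beta$. The only other neighbors of the hubs are the couriers released to them.

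Let $A$ be a union of consecutive level-$j$ windows $A_1,\dots,A_\nu$. A *group* over $A$, on a given frame, consists of $N$ independent level-$j$ modules, its *members*, with a connector from $\rho$ to the root of each. Every member independently draws a uniform *type* $e\in\{0,1,2\}^\nu$, which sets its routing:

| Window | Port 1 | Port 2 |
|---|---|---|
| outside $A$, or $A_s$ with $e_s=0$ | $\alpha$ | off |
| $A_s$ with $e_s=1$ | $\alpha$ | $\beta$ |
| $A_s$ with $e_s=2$ | off | $\beta$ |

One member, chosen uniformly and independently of all this, is *marked*.

**Level $j+1$.** The module consists of a frame, whose node $\rho$ is the root, and of independent groups of level-$j$ modules on this frame. There is one group for each slot $\sigma$, over the window of $\sigma$, so $\nu=r$. If $\sigma$ is not off, the routing of the marked member of its group is overridden during that window: port 1 takes the value of $\sigma$, and port 2 is off.

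By induction, the value of a slot has no effect on the graph before its window. Also, replacing a destination by void changes only where the released couriers go.

A *host* is a nonrandom network surrounding a module and linked to it only through the root and the released couriers. The *record* up to round $t$ lists the couriers released to destinations up to that round, each with its slot, release round, label, and history before release.

A module is *$\delta$-blind* if the following holds for every host, deterministic protocol and routing. Changing one slot from off to void changes the law of the record, up to the end of that slot's window, by at most $\delta$.

**Proposition 2.** A level-$j$ module is $\delta_j$-blind for some $\delta_j\le10\cdot3^{rj}\sqrt{BK/N}$. Together with one connector, it has at most $6K^2(3KN)^j$ nodes.

### C. Assembly

Fix an integer $H\ge1$. Take a frame $(\rho,\alpha,\beta)$ carrying $H$ independent groups of level-$k$ modules over $\{1,\dots,K\}$, so $\nu=1$. Add two nodes $\alpha^*,\beta^*$, with a connector from $\rho$ to each. Link them directly to $\rho$ in the rounds that are multiples of $\Delta:=\lceil D/2\rceil$. So far there are at most

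$$n_0:=5+6K^2+6K^2HN(3KN)^k\tag{6}$$

nodes. For $n\ge n_0$, attach leaves to $\rho$ until there are $n$ nodes. Label them $1,\dots,n$ in a fixed way, with $\rho$ labeled 1. Let $W:=\lfloor n/H\rfloor$, and reserve $W$ further labels for each group.

Given $x,y\in\{0,1\}^H$, the random network $\mathcal G(x,y)$ is obtained by modifying the marked member of every group $h$ with $x_h\vee y_h=1$:

- $W$ leaves with the reserved labels are attached to its root;
- its port 1 goes to $\alpha^*$ if $x_h=1$, and is off otherwise;
- its port 2 goes to $\beta^*$ if $y_h=1$, and is off otherwise.

Writing $|\cdot|$ for the number of ones, its size is

$$S=n+W\,|x\vee y|.\tag{7}$$

The *virtual* network $\mathcal G'(x,y)$ is obtained by making this modification for every $h$, with void in place of off.

**Proposition 3.** If $D\ge40k^2$, every realization of $\mathcal G(x,y)$ belongs to $\mathbb G(n,D)$.

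**Proposition 4.** For every protocol, the laws of the history of $\rho$ up to round $K$ in $\mathcal G(x,y)$ and in $\mathcal G'(x,y)$ are within $45H\,3^{rk}\sqrt{BK/N}$.

Two parties holding $x$ and $y$ can simulate the virtual network with little communication. By Prop. 4 and (7), an accurate estimate of $S$ would then tell them too much about $|x\vee y|$. This last reduction follows [8] and [16].

## V. DISCUSSION FOR DIFFERENT TASKS: COUNTING, AVERAGING AND GOSSIP

### A. Exact counting

**Proposition 5.** There is $a>0$ such that, for all large $n$, no protocol with $B,T\le2^{a\sqrt{\log_2n}}$ outputs $S$ with probability greater than $3/4$ on every network of $\mathbb G(n,\lceil\log_2n\rceil)$.

On the same networks, the maximum of $B$-bit inputs takes $\lceil\log_2n\rceil$ rounds.

### B. Average consensus

**Proposition 6.** Assume (3). For every protocol that estimates the average of binary inputs, there are inputs and a network in $\mathbb G(n,D)$ on which sensor 1 errs by at least $(c/4)\sqrt{D/(BT)}$ with probability at least $1/4$.

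As before, the sensors know only that $S\in[n,2n]$. In this setting no averaging protocol with polylogarithmic messages converges geometrically with a time constant polynomial in $D$ and $\log n$.

### C. Pairwise gossip

Large degrees are not needed if connectivity in each single round is dropped.

**Proposition 7.** Assume (3), and let $d:=\lceil\log_22n\rceil$, $s:=2^{d+1}-1$ and $\tau:=4d+1$. Consider the networks of size between $sn$ and $2sn$, with flooding time at most $\tau(D+2)$, in which every $\mathcal E_t$ is a matching. For every protocol with $\tau T$ rounds and $B$-bit messages, (4) holds on one of them.

## VI. CONCLUSIONS

Under (3), time, bandwidth and accuracy are tied by $J=\Theta(D/(BT))$. Identifiers, leaders and acknowledgments improve on anonymous max consensus by at most a constant factor in the worst case.

Our hard networks are at least quasi-polynomially large in $BT$. We do not know whether polynomial size suffices, which would make the bound of Prop. 5 polynomial in $n$. It also remains to find which restrictions on mobility restore the accuracy available on static graphs.

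## APPENDIX

We first prove two lemmas. The first is a rectangle bound in the tradition of [18], and its conditioning on a prefix of one input and a suffix of the other is taken from [19]. The second uses a chain of indistinguishable communication patterns, a device familiar from agreement under link faults [17] and from the cycle promise of [9].

**Lemma 1.** Let $(E_i,U_i,V_i)$, $i=1,\dots,N$, be independent triples of finite random variables, with $E_i$ uniform on $\{1,\dots,L\}$. Assume that for each $i$:

(a) $V_i$ takes a fixed value $\varnothing$ when $E_i=1$;

(b) for each $\ell<L$, the conditional laws given $E_i=\ell$ and given $E_i=\ell+1$ are within $\delta$, either for $U_i$ or for $V_i$.

Let $F(U)$ and $G(V)$ be $\{0,1\}$-valued functions of $U=(U_i)$ and $V=(V_i)$, with $p:=\mathbb E[FG]>0$. Let $q_i$ be the value of $\mathbb E[FG]$ when $(U_i,V_i)$ is replaced by $(U_i',\varnothing)$, where $U_i'$ is drawn independently from the law of $U_i$ given $E_i=L$. Then

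$$\frac1N\sum_iq_i\ge p\Big(1-L\delta-\tfrac52L\xi\Big),\qquad\xi:=\sqrt{\frac{2\log(1/p)}{N}}.\tag{8}$$

*Proof.* Let $\widetilde{\mathbb P}:=\mathbb P(\,\cdot\mid FG=1)$. Its relative entropy with respect to $\mathbb P$ is $\log(1/p)$. Fix $i$, let $\mu$ be the law of $(U_i,V_i)$, and let $Z:=(U_{<i},V_{>i})$. Define

$$f_z(u):=\mathbb E[F\mid Z=z,U_i=u],\qquad g_z(v):=\mathbb E[G\mid Z=z,V_i=v],\qquad\lambda_z:=\mathbb P(Z=z)/p.$$

Given $Z,U_i,V_i$, the function $F$ depends only on $U_{>i}$ and $G$ only on $V_{<i}$, and these are independent. Hence

$$\widetilde{\mathbb P}(z,u,v)=\mu(u,v)\,\lambda_zf_z(u)g_z(v).\tag{9}$$

Put $\bar f_z(v):=\mathbb E_\mu[f_z(U_i)\mid V_i=v]$ and $\bar g_z(u):=\mathbb E_\mu[g_z(V_i)\mid U_i=u]$, and set

$$\begin{aligned}a_i&:=\mathbb E_\mu\sum_z\lambda_zf_z(U_i)\,|g_z(V_i)-\bar g_z(U_i)|,\\ b_i&:=\mathbb E_\mu\sum_z\lambda_zg_z(V_i)\,|f_z(U_i)-\bar f_z(V_i)|,\\ \kappa_i&:=|\widetilde{\mathbb P}(V_i=\varnothing)-\mathbb P(V_i=\varnothing)|.\end{aligned}$$

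By (9), $a_i$ is the $\ell_1$ distance between $\widetilde{\mathbb P}(z,u,v)$ and $\widetilde{\mathbb P}(z,u)\mu(v\mid u)$. Pinsker's inequality, followed by convexity to condition on $U_{>i}$ as well, gives

$$a_i^2\le2\,\widetilde{\mathbb E}\,\mathrm{KL}\big(\widetilde{\mathbb P}_{V_i\mid U,V_{>i}}\,\big\|\,\mathbb P_{V_i\mid U_i}\big).$$

The chain rule yields $\sum_ia_i^2\le2\log(1/p)$, and symmetrically $\sum_ib_i^2\le2\log(1/p)$. Since the $V_i$ are independent under $\mathbb P$, Pinsker's inequality also gives $2\sum_i\kappa_i^2\le\log(1/p)$. Therefore

$$\frac1N\sum_i(a_i+b_i+\kappa_i)\le\tfrac52\xi.\tag{10}$$

Now define two functions with values in $[0,1]$:

$$\begin{aligned}\varphi(u)&:=\min\Big\{1,\ \sum_z\lambda_zf_z(u)\min\{\bar g_z(u),g_z(\varnothing)\}\Big\},\\ \psi(v)&:=\min\Big\{1,\ \sum_z\lambda_z\bar f_z(v)\min\{g_z(v),g_z(\varnothing)\}\Big\}.\end{aligned}$$

Comparing both sums with $\sum_z\lambda_zf_z(u)\min\{g_z(v),g_z(\varnothing)\}$ shows that $\mathbb E|\varphi(U_i)-\psi(V_i)|\le a_i+b_i$.

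Let $\varphi_\ell,\psi_\ell$ be the means of $\varphi(U_i),\psi(V_i)$ given $E_i=\ell$. Then $\sum_\ell|\varphi_\ell-\psi_\ell|\le L(a_i+b_i)$. By (b), for each $\ell<L$ one of $|\varphi_\ell-\varphi_{\ell+1}|$ and $|\psi_\ell-\psi_{\ell+1}|$ is at most $\delta$. Going from $\psi_1$ to $\varphi_L$, and switching between the two sequences at most once per index, we obtain

$$\varphi_L\ge\psi_1-L(a_i+b_i)-L\delta.$$

By (a), $\mathbb P(V_i=\varnothing)\ge1/L$ and $\psi_1=\psi(\varnothing)$. So (9) gives

$$\psi_1=\min\left\{1,\frac{\widetilde{\mathbb P}(V_i=\varnothing)}{\mathbb P(V_i=\varnothing)}\right\}\ge1-L\kappa_i.$$

Finally, $q_i/p=\mathbb E\sum_z\lambda_zf_z(U_i')g_z(\varnothing)\ge\varphi_L$. Averaging over $i$ and using (10) proves (8). $\square$

To *cut* a group over $A$ means to override the routing of its marked member during $A$ by a fixed one that uses only off and void. If $A$ starts at round 1, leaves may also be attached to that member's root. They count as part of the group.

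**Lemma 2.** Consider a deterministic protocol and a network that contains a group of $\delta$-blind modules over $A=A_1\cup\dots\cup A_\nu$ and is nonrandom outside this group. Let $\pi$ be the sequence of messages from the hubs $\alpha,\beta$ of its frame to $\rho$, up to the end of $A$.

(i) Up to the end of $A$, $\pi$ determines the histories of all nodes outside the group, except for $\alpha$, $\beta$, and couriers after their release to $\alpha$ or $\beta$. It does so through the same function whether or not the group is cut.

(ii) Cutting the group changes the law of $\pi$ by at most $3^\nu\big(\delta+5\sqrt{BK/N}\big)$.

*Proof.* The nodes in (i) hear from the remaining nodes only through $\pi$ and through the connectors of the group. Thus (i) follows from (C1), by induction on the round.

For (ii), fix a value of $\pi$. Its *replay* is the execution in which the hubs send $\pi$ to $\rho$, whatever the protocol prescribes. In the replay the history of $\rho$ is nonrandom, so the members evolve independently. Let $U_i$ and $V_i$ be the parts of the record of member $i$, up to the end of $A$, that concern $\alpha$ and $\beta$ respectively.

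The history of $\alpha$ in the replay is a function of $U$. Let $F(U)$ indicate that the messages to $\rho$ prescribed by the protocol on this history agree with $\pi$. Define $G(V)$ likewise for $\beta$. By induction on the round, the true execution produces $\pi$ if and only if $F(U)G(V)=1$. The same functions $F,G$ serve for the cut group.

We check the hypotheses of Lemma 1 for the uncut group, with $L=3^\nu$. Order the types by the reflected ternary code. That is, given the list for length $\nu-1$, write it with prefix 0, then in reverse with prefix 1, then again with prefix 2. The first type is $0\cdots0$, for which $V_i$ is empty, so (a) holds. The last type is $2\cdots2$. Consecutive types differ in one position $s$, in one of two ways:

- the symbols at $s$ are 0 and 1, and all later symbols are 2;
- the symbols at $s$ are 1 and 2, and all later symbols are 0.

In the first case $\alpha$ receives no courier from the member during $A_{s+1},\dots,A_\nu$. So $U_i$ is a function of the record up to the end of $A_s$. The two routings differ only in the slot $(A_s,2)$, which is off in one and goes to $\beta$ in the other. In the replay, making this slot void instead of sending it to $\beta$ leaves $U_i$ unchanged, because $\beta$ passes nothing on to $\rho$. The replay is itself a deterministic protocol, so blindness shows that the two laws of $U_i$ are within $\delta$. The second case is symmetric, with $V_i$ and the slot $(A_s,1)$. This proves (b).

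Suppose now that the group is cut and that member $i$ is marked. Then $V_i$ is empty, and $U_i$ contains only the couriers released before $A$. So $U_i$ has the same law as under the type $2\cdots2$. The probabilities of $\pi$ without and with the cut are therefore $p(\pi)=p$ and $q(\pi)=\frac1N\sum_iq_i$.

The entropy of $\pi$ is at most $2BK\log2$. By (8) and Jensen's inequality,

$$\sum_\pi\big(p(\pi)-q(\pi)\big)^+\le L\delta+\tfrac52L\sqrt{\frac{4BK\log2}{N}}\le L\Big(\delta+5\sqrt{BK/N}\Big).\qquad\square$$

*Proof of Prop. 2.* At level 0, a slot with window $\{t\}$ does not affect any history before round $t$. Hence it does not affect the record up to round $t$, and $\delta_0=0$.

At level $j+1$, changing a slot $\sigma$ from off to void cuts the group of $\sigma$. Condition on the randomness of all other groups. The record consists of couriers released by those groups, so by Lemma 2(i) it is a fixed function of $\pi$. With $L:=3^r$ and $\eta:=5\sqrt{BK/N}$, Lemma 2(ii) allows $\delta_{j+1}=L(\delta_j+\eta)$. Thus $\delta_j=\eta(L+\dots+L^j)\le2\eta L^j$.

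Let $X_j:=6K^2(3KN)^j$. A level-0 module with a connector has at most $2K+1+3K^2\le X_0$ nodes. A module of level $j+1$ has at most $2K$ groups. With a connector it has at most $3+3K^2+2KNX_j\le X_{j+1}$ nodes. $\square$

*Proof of Prop. 3.* By downward induction on the level, no slot of $\mathcal G(x,y)$ is void, and in each window every module has a port with a destination. So every courier is always attached to a non-courier node. Static edges join all the non-courier nodes, hence every round is connected. By (7), $n\le S\le2n$.

For the flooding time it suffices to consider $D$ consecutive rounds within $\{1,\dots,K\}$, since later graphs are complete. By (C2), the root of a level-$j$ module reaches all level-0 roots inside it in $3j$ rounds. Likewise the top node $\rho$ reaches every root in $3k+3$ rounds, every non-courier node in $3k+4$, and every node in $3k+5$.

In the other direction, every node reaches a root, $\rho$, $\alpha^*$ or $\beta^*$ in 3 rounds. Start from the root of a level-$j$ module in round $t$. In round $t+3j+1$ the module releases a courier to a destination. In round $t+3j$ that courier is attached to a level-0 root which has already been reached. So the destination is reached in $3j+2$ rounds.

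This destination is a hub of a module of higher level, a hub of the top frame, $\alpha^*$ or $\beta^*$. A hub reaches the node $\rho$ of its frame in one round, and $\alpha^*,\beta^*$ reach the top node in $\Delta$ rounds. The flooding time is thus at most

$$3+\sum_{j=0}^k(3j+3)+\Delta+(3k+5)\le\Delta+20k^2\le D.\qquad\square$$

*Proof of Prop. 4.* Fix the seed, and pass from $\mathcal G(x,y)$ to $\mathcal G'(x,y)$ one group at a time. If $x_h=y_h=1$, nothing changes.

If exactly one of $x_h,y_h$ is 1, one slot of the marked member changes from off to void. Condition on which member is marked and on all randomness outside it. Apart from its released couriers, this member communicates only with its leaves and its connector. By (C1), the history of $\rho$ is a fixed function of its record. Its law therefore changes by at most $\delta_k$.

If $x_h=y_h=0$, the change cuts group $h$. Condition on the other groups. By Lemma 2 with $\nu=1$, the law changes by at most $3(\delta_k+\eta)$.

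Each step costs at most $9\eta L^k=45\cdot3^{rk}\sqrt{BK/N}$. Summing over $h$ and averaging over the seed gives the claim. $\square$

*Proof of Prop. 1.* We use the theorem of Chakrabarti and Regev [15, Thm. 2.6]: there are $\gamma>0$ and $H_0$ such that the following holds for $H\ge H_0$. Suppose two parties with shared randomness hold $x,y\in\{0,1\}^H$. If they distinguish Hamming distance at most $H/2-\sqrt H$ from Hamming distance greater than $H/2+\sqrt H$, with error probability at most $1/3$, then they exchange at least $\gamma H$ bits in the worst case.

Let $H:=\lceil C_1BT/D\rceil$. Since $BT/D\ge1$, a large enough absolute constant $C_1$ ensures $H\ge H_0$ and

$$4BT/D+\lceil\log_2(H+1)\rceil+1<\gamma H.\tag{11}$$

Take $r:=\lceil T^{1/k}\rceil$, so that $r\ge2$ and $K\ge T$, and let the protocol idle after round $T$. Take $N:=(540H\,3^{rk})^2BK$, so that the bound of Prop. 4 equals $1/12$. We have $\log K\le rk$ and $H\le(C_1+1)BK$. Hence $\log N=O(rk+\log B)$, and (6) gives $\log n_0=O(k^2r+k\log B)$. For a suitable $C$, condition (3) implies $n\ge n_0\ge H$. In particular $S\le2n\le4WH$.

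Suppose that, on every realization of every $\mathcal G(x,y)$,

$$\mathbb P\Big[\,|\widehat S_1-S|\ge S/(8\sqrt H)\,\Big]<1/4.\tag{12}$$

Two parties holding $x$ and $y$ simulate $T$ rounds on $\mathcal G'(x,y)$. They draw the seed, the types and the marks from their shared randomness. The first party simulates $\alpha^*$, its connector, and the couriers released to it. The second does the same for $\beta^*$.

Both simulate all remaining nodes, discarding couriers released to void. They can do so without knowing $x$ and $y$. Indeed, in $\mathcal G'(x,y)$ the marked member of each top group always has its leaves and always releases couriers on both ports. By (C1), both parties can also compute what $\rho$ receives from the connectors of $\alpha^*$ and $\beta^*$. They only need to exchange the messages sent to $\rho$ on the two direct links, which amount to $2B\lfloor T/\Delta\rfloor\le4BT/D$ bits. Both then know $\widehat S_1$.

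Let $S$ be given by (7). By (12) and Prop. 4, with probability greater than $2/3$,

$$|\widehat S_1-S|<S/(8\sqrt H)\le W\sqrt H/2.$$

The Hamming distance between $x$ and $y$ equals $2(S-n)/W-|x|-|y|$. The first party sends $|x|$. The second then knows the distance with error less than $\sqrt H$, and announces the answer with one bit. By (11), this contradicts [15].

So (12) fails on some realization, which lies in $\mathbb G(n,D)$ by Prop. 3. As $H\le(C_1+1)BT/D$, this gives (4) with $c:=1/(8\sqrt{C_1+1})$. The bounds (5) follow from (4) and (2). $\square$

*Proof of Prop. 5.* Let $k:=\lceil a\sqrt{\log_2n}\rceil$, and enlarge $B$ and $T$ to $2^k$. If $a$ is small and $n$ is large, (3) holds with $D=\lceil\log_2n\rceil$. By (4), $\widehat S_1\ne S$ with probability at least $1/4$ on some network. $\square$

*Proof of Prop. 6.* Give input 1 to the sensors with label greater than $n$, and 0 to the others. On the networks of Prop. 1 the average is $1-n/S\in[0,1/2]$. Project its estimate on this interval and apply the map $\theta\mapsto n/(1-\theta)$, which is $4n$-Lipschitz there. This is an estimator of $S$, and (4) applied to it gives the claim. $\square$

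*Proof of Prop. 7.* Given a network of $\mathbb G(n,D)$, replace each sensor $v$ by a complete binary tree of depth $d$, with labels $(v-1)s+1,\dots,vs$. Number the leaves of each tree from 1 to $2^d\ge2n$. Replace each round by a block of $\tau$ rounds.

In the first round of a block, each current edge $\{u,v\}$ joins leaf $u$ of tree $v$ to leaf $v$ of tree $u$. The next $2d$ rounds activate the tree edges from the bottom up, with two rounds per depth. The last $2d$ rounds do so from the top down. Every round is a matching, and the size is $sS$.

From any starting round, a node reaches its whole tree within two blocks. Each further block reproduces one original round. So the flooding time is at most $\tau(D+2)$.

Finally, each original sensor can simulate its own tree. A protocol with $\tau T$ rounds on the new network thus gives one with $T$ rounds and the same $B$ on the original network. Dividing its output by $s$ preserves the relative error, and Prop. 1 applies. $\square$
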